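\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oG}{\overline{G}}
\newcommand{\x}{\bm{x}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Rate}{\mathcal{R}}

\title{D$^2$: Tight Nonconvex Rate, Transient Time and Critical Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The D$^2$ algorithm (stochastic Exact Diffusion) achieves linear speedup on nonconvex problems however different the workers' data are. The best known analysis guarantees this speedup after $O(n^3/(1-\lambda_2)^2)$ iterations, where $n$ is the number of workers and $1-\lambda_2$ is the spectral gap. \emph{How much of this cost belongs to the algorithm, and how much to the analysis?}

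We answer with a sharper upper bound, under the original assumptions, and matching lower bounds. The noise term is governed by an average $\tau$ over the whole spectrum. The dependence of the tuned rate on the initial data variation $\zeta_0$ falls from $\zeta_0^{2/3}$ to $\zeta_0^{1/2}$. On all vertex-transitive networks, paths and grids, no constant step size improves any term of our rate. The transient time is then $\Theta(n+n^3\tau^2)$. This is $\Theta(n^5)$ on a ring and $\Theta(n^3\log^2n)$ on a two-dimensional torus, where $O(n^7)$ and $O(n^5)$ were known. If the consensus error is included in the criterion, we determine the rate on every network. Finally, on every network, the largest step size with a nonconvex convergence guarantee is $(1-O(\kappa^{-1/2}))/(\kappa L)$, for an explicit inverse gap $\kappa$.
\end{abstract}

\section{Introduction}

In decentralized training, each worker keeps its own data and communicates only along the edges of a network. Decentralized SGD (D-PSGD) slows down when these data differ. \citet{tang} proposed D$^2$ to remove this effect. Their main theorem gives the rate $O(\sigma/\sqrt{nT})$ for large $T$, with no uniform bound on the variation among workers.

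How large $T$ must be is decided by the lower-order terms. This \emph{transient time} is $O(n^3/(1-\lambda_2)^6)$ in the original analysis and $O(n^3/(1-\lambda_2)^2)$ in that of \citet{ay}. To our knowledge, the latter is the best nonconvex guarantee for D$^2$, and no matching lower bound is known.

This paper determines the worst-case rate of D$^2$. With a tuned step size we prove the bound
\begin{equation}\label{eq:rate}
\Rate(T):=\sigma\sqrt{\frac{L\Delta}{nT}}+\Big(\frac{\sigma\sqrt\tau\,L\Delta}{T}\Big)^{2/3}+\frac{\kappa L\Delta}{T}+\frac{(\mu\zeta_0)^{1/2}(L\Delta)^{3/4}}{T},
\end{equation}
where $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\tau,\kappa,\mu$ are the spectral quantities in \eqref{eq:spec}. We then show that all four terms are necessary on the standard topologies.

The problem considered is
\[
\min_{\x\in\R^N}\ f(\x):=\frac1n\sum_{i=1}^nf_i(\x),\qquad f_i(\x):=\E_{\xi\sim\mathcal D_i}F_i(\x;\xi),\qquad n\ge2 .
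\]

\paragraph{Definitions and notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean or spectral norm. For a matrix with $n$ columns, $\|A\|_n:=\|A\|_F/\sqrt n$.
\item $X_t$ and $G_t$ have columns $\x_t^{(i)}$ and $\nabla F_i(\x^{(i)}_t;\xi^{(i)}_t)$. Their column averages are $\oX_t$ and $\oG_t$.
\item $Q:=I-\bm1\bm1^\top/n$. The disagreement is $D_t:=X_tQ$, and $d_t:=\|D_t\|_n$.
\item $c$ and $C$ are positive universal constants that may change from line to line. The symbols $\lesssim$ and $\asymp$ hide such constants.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:rw} discusses earlier work, and Section~\ref{sec:pre} recalls D$^2$ and its best known rate. Section~\ref{sec:why} explains the ideas and Section~\ref{sec:thm} states the results. Section~\ref{sec:ex} evaluates them on common networks, and Section~\ref{sec:con} concludes. All proofs are in the supplement.

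\section{Related work}\label{sec:rw}

\paragraph{D$^2$ and Exact Diffusion}
The deterministic recursion is NIDS \citep{nids}, or Exact Diffusion \citep{ed}. On convex problems it admits step sizes that do not depend on the network. Stochastic convex and strongly convex rates were sharpened by \citet{yah} and \citet{hp}. The closest work to ours is the nonconvex analysis of \citet{ay}. Later extensions cover local updates \citep{led} and compression \citep{ced}. These bounds control the noise through the spectral gap. Their term in $\zeta_0^2$ is quadratic in the step size, which yields $\zeta_0^{2/3}/T$ after tuning.

\paragraph{Bounds that use the whole spectrum}
\citet{tks} showed that the noise term of D-PSGD is an average over all eigenvalues. Their nonconvex bound needs uniformly bounded data variation, and that variation still enters through the gap. \citet{acs} obtained an averaged bound for gradient tracking on strongly convex problems, with a lower bound on one family of networks. They write the disagreement as a convolution and bound the noise and the feedback in different norms. Our treatment of the noise uses the same ideas.

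\paragraph{Lower bounds for a fixed algorithm}
Piecewise quadratic functions were used by \citet{wood} and \citet{gym} to expose the bias of Local SGD, and we adapt this device. \citet{qeu} showed that nonconvex Local SGD can fail at large step sizes. Building a function around a prescribed trajectory is a known technique; see \citet{ds}.

\paragraph{Accelerated algorithms}
With many gossip rounds per update, the transient time $\tilde O(n/(1-\lambda_2))$ is attainable and nearly optimal \citep{lu,mg}. Momentum tracking with accelerated gossip attains $O(n^{5/3}/(1-\lambda_2))$ \citep{dsmt}. Our results concern D$^2$ itself and do not improve on these other algorithms. On rings and tori, our lower bounds prove that their advantage over D$^2$ is real.

\section{Preliminary: the D$^2$ algorithm}\label{sec:pre}

Given a mixing matrix $W$ and a step size $\gamma>0$, D$^2$ starts from $X_{-1}=X_0=0$ and $G_{-1}=0$, and iterates
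\begin{equation}\label{eq:alg}
X_{t+1}=(2X_t-X_{t-1}-\gamma G_t+\gamma G_{t-1})W .
\end{equation}
In each iteration, every worker computes one stochastic gradient and sends one vector to its neighbors. The following result is quoted for comparison only.

\begin{theorem}[{\citealp[Table 1]{ay}}]\label{thm:old}
Let $W$ be symmetric, doubly stochastic and positive definite, with $\lambda_2<1$. Treat $L,\Delta,\sigma$ and the smallest eigenvalue as constants. Under Assumption~\ref{ass} below, for $\gamma\asymp\sqrt{n/T}$ and $T$ large enough,
\[
\frac1T\sum_{t<T}\E\|\nabla f(\oX_t)\|^2=O\Big(\frac1{\sqrt{nT}}+\frac{n\lambda_2^2}{(1-\lambda_2)T}+\frac{n\lambda_2^2\zeta_0^2}{(1-\lambda_2)^2T^2}\Big).
\]
\end{theorem}

\section{What limits the D$^2$ algorithm}\label{sec:why}

This section is informal. Along an eigenvector of $W$ with eigenvalue $\lambda$ near one, \eqref{eq:alg} is an oscillator with frequency about $\sqrt{1-\lambda}$ and damping about $1-\lambda$. Independent noise spreads its energy over all these oscillators, which is why a spectral average appears.

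\paragraph{Why does the data variation cost less than it seemed?}
The variation at the initial point excites the oscillators once. The resulting gradient error dies out in about $1/(1-\lambda_2)$ iterations. The average model needs about $1/(\gamma L)$ iterations to react, so it feels only the sum of this error over time. We isolate a deterministic bound on this part of the disagreement and charge its sum to the function value. This gains a factor $\gamma L/(1-\lambda_2)$ over charging its sum of squares.

\paragraph{Why must the step size depend on the network?}
Curvature $-L$ reduces the damping by about $\gamma L$. Once $\gamma L$ exceeds the gap, the workers can spiral away from their average. A large gradient can then sit at the average without any worker observing it.

\section{Theoretical guarantee}\label{sec:thm}

We use the assumptions of \citet{tang}. The parameters $\Delta$ and $\zeta_0$ name quantities that also appear in their bound.

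\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item \textbf{Smoothness:} each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$, with $L,\Delta>0$.
\item \textbf{Noise:} the samples are independent across workers and iterations. The stochastic gradients are unbiased, and $\E\|\nabla F_i(\x;\xi)-\nabla f_i(\x)\|^2\le\sigma^2$.
\item \textbf{Network:} $W$ is symmetric, $W\bm1=\bm1$, and its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-\frac13$.
\item \textbf{Initial variation:} $\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2\le\zeta_0^2$.
\end{enumerate}
\end{assumption}

The network enters through
\begin{equation}\label{eq:spec}
\begin{aligned}
\kappa&:=\max\Big\{\frac12,\ \frac{\lambda_2}{1-\lambda_2},\ \frac{-2\lambda_n}{1+3\lambda_n}\Big\},&
\tau&:=\frac1n\sum_{i=2}^n\frac{2\lambda_i^2}{(1-\lambda_i)(1+3\lambda_i)},\\
\mu&:=\max\Big\{\frac{\lambda_2}{(1-\lambda_2)^{3/2}},\ \frac{-\lambda_n}{1+3\lambda_n}\Big\},&
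\nu&:=\max_{i\ge2}\frac{\lambda_i^2(1+\lambda_i)}{(1-\lambda_i)^2(1+3\lambda_i)}.
\end{aligned}
\end{equation}

\begin{theorem}[Convergence of D$^2$]\label{thm:up}
Under Assumption~\ref{ass}, for every $\gamma\le1/(16\kappa L)$ and $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\oX_t)\|^2\le\frac{4\Delta}{\gamma T}+\frac{3\gamma L\sigma^2}{n}+20\gamma^2L^2\tau\sigma^2+\frac{192\gamma^3L^3\mu^2\zeta_0^2}{T}.
\]
\end{theorem}

\begin{corollary}\label{cor:up}
Under Assumption~\ref{ass}, the step size given by
\[
\frac1{\gamma L}=16\kappa+\Big(\frac{\sigma^2T}{nL\Delta}\Big)^{1/2}+\Big(\frac{\tau\sigma^2T}{L\Delta}\Big)^{1/3}+\Big(\frac{\mu^2\zeta_0^2}{L\Delta}\Big)^{1/4}
\]
yields $\frac1T\sum_{t<T}\E\|\nabla f(\oX_t)\|^2\lesssim\Rate(T)$.
\end{corollary}

To state the converse, fix $W,L,\Delta,\sigma,\zeta_0$ and define the worst-case errors
\[
\Err(\gamma,T):=\sup\frac1T\sum_{t<T}\E\|\nabla f(\oX_t)\|^2,\qquad
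\Err^+(\gamma,T):=\sup\frac1T\sum_{t<T}\E\big[\|\nabla f(\oX_t)\|^2+L^2d_t^2\big].
\]
The suprema run over all problems, in any dimension, that satisfy Assumption~\ref{ass}. In particular, the hard problem may depend on $\gamma$ and $T$. Put $\hat\gamma:=\min\{\gamma,1/(16\kappa L)\}$ and
\[
\Phi(\gamma):=\frac{\Delta}{\gamma T}+\frac{\gamma L\sigma^2}{n}+\gamma^2L^2\tau\sigma^2+\frac{\gamma^3L^3\mu^2\zeta_0^2}{T}.
\]

Call $W$ \emph{$\beta$-flat} if the orthogonal projector $\Pi$ onto each eigenspace satisfies $\Pi_{ii}\le\beta\operatorname{tr}(\Pi)/n$ for all $i$. Every $W$ is $n$-flat. If $W$ is invariant under a transitive group of permutations, these diagonals are constant, so $W$ is $1$-flat. If $W$ has an orthonormal eigenbasis whose squared entries are at most $\beta/n$, then it is $\beta$-flat. With Laplacian weights, the cosine basis therefore gives $\beta=2$ for paths and $\beta=2^k$ for $k$-dimensional grids.

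\begin{theorem}[Matching lower bound]\label{thm:low}
Let $W$ be $\beta$-flat and $T\ge C\sqrt\beta\,\kappa\log(4\kappa)$. For every $\gamma>0$,
\[
\Err(\gamma,T)\ge c\beta^{-3}\min\{L\Delta,\Phi(\hat\gamma)\}.
\]
Consequently,
\[
c\beta^{-3}\min\{L\Delta,\Rate(T)\}\ \le\ \inf_{\gamma>0}\Err(\gamma,T)\ \le\ C\min\{L\Delta,\Rate(T)\}.
\]
\end{theorem}

Flatness is not needed when the consensus error is part of the criterion.

\begin{theorem}[Every network]\label{thm:all}
Let $\Rate^+(T)$ be \eqref{eq:rate} with its last term replaced by $(\nu\zeta_0^2)^{1/3}(L\Delta)^{2/3}/T$. For every $W$ in Assumption~\ref{ass} and every $T\ge C\kappa\log(4n\kappa)$,
\[
\inf_{\gamma>0}\Err^+(\gamma,T)\asymp\min\{L\Delta,\Rate^+(T)\}.
\]
\end{theorem}

\begin{theorem}[Critical step size]\label{thm:crit}
Let $\sigma=0$. For every $W$ in Assumption~\ref{ass}:
\begin{enumerate}
\item if $\gamma L\kappa\le\max\{\frac1{16},\,1-6/\sqrt\kappa\}$, then $\Err(\gamma,T)=O(1/T)$ as $T\to\infty$;
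\item if $\gamma L\kappa>1$, then $\liminf_{T\to\infty}\Err(\gamma,T)>0$, even when $\zeta_0=0$.
\end{enumerate}
\end{theorem}

These results have the following consequences.

\begin{description}
\item[Improvement over earlier rates] In the setting of Theorem~\ref{thm:old}, Theorem~\ref{thm:up} gives
\[
O\Big(\frac1{\sqrt{nT}}+\frac{n\tau}{T}+\frac{n^{3/2}\mu^2\zeta_0^2}{T^{5/2}}\Big).
\]
The second term is never larger in order than before, and on a ring it is smaller by a factor of order $n$. The ratio of the new third term to the old one is of order $\gamma L\kappa\le1/16$, and it tends to zero as $T$ grows.

\item[Transient time] Fix $L,\Delta,\sigma>0$ and $\zeta_0$. The transient time is the horizon beyond which the tuned error stays within a fixed, large multiple of the first term of \eqref{eq:rate}. That term dominates exactly when $T$ is at least of order $n^3\tau^2+n\kappa^2+n\mu\zeta_0$. By \eqref{eq:rel} below, this order is $n+n^3\tau^2$. It is at least of order $n\kappa^2$, so for large $n$ and bounded $\beta$ it lies well inside the range of Theorem~\ref{thm:low}. The transient time is therefore $\Theta(n+n^3\tau^2)$ for bounded $\beta$. Since $\nu\lesssim\kappa^2$, the same holds for $\Err^+$ on every network.

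\item[Role of the data variation] The exponent of $\zeta_0$ is $1/2$ for $\Err$ but $2/3$ for $\Err^+$. An analysis that bounds the gradient and the consensus error together therefore cannot reach Corollary~\ref{cor:up}.

\item[Step size] The network-independent step sizes of the convex theory do not extend to nonconvex problems. The step size must also vanish linearly in $1+3\lambda_n$. This corrects a detail in \citet{tang}. In their notation, the constant $C_2$ is printed with $1-|v|^2$, which would allow $\gamma L\asymp\sqrt{1+3\lambda_n}$, while their derivation gives $(1-|v|)^2$.
\end{description}

\section{Examples}\label{sec:ex}

Take $W=I-\mathcal L/(4d_{\max})$, where $\mathcal L$ is the graph Laplacian and $d_{\max}$ is the largest degree. The spectrum lies in $[\frac12,1]$, so $\tau\asymp\frac1n\sum_{i\ge2}(1-\lambda_i)^{-1}$.

On a torus or grid of side $m$ in fixed dimension $k$, the numbers $1-\lambda_i$ are of order $\|j\|^2/m^2$ for integer frequencies $j$. Hence $\tau$ is of order $m^{2-k}\sum_{0<\|j\|\le m}\|j\|^{-2}$. On the hypercube with $n=2^k$, they equal $j/(2k)$ with multiplicity $\binom kj$. This gives the following orders.

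\begin{center}
\begin{tabular}{lcccc}
\toprule
&&&\multicolumn{2}{c}{Transient time}\\
Network&$\kappa$&$\tau$&\citet{ay}&This paper\\
\midrule
Ring, path&$n^2$&$n$&$O(n^7)$&$\Theta(n^5)$\\
2D torus, grid&$n$&$\log n$&$O(n^5)$&$\Theta(n^3\log^2n)$\\
3D torus, grid&$n^{2/3}$&$1$&$O(n^{13/3})$&$\Theta(n^3)$\\
Hypercube&$\log n$&$1$&$O(n^3\log^2n)$&$\Theta(n^3)$\\
\bottomrule
\end{tabular}
\end{center}

For the ring, the 2D torus and the hypercube, these orders equal the upper bounds that \citet{tks} report for D-PSGD with \emph{identical} local objectives. D$^2$ attains them with different local objectives, and cannot do better.

\section{Conclusion}\label{sec:con}

We sharpened the nonconvex guarantee of D$^2$ in both the network and the data variation. We showed that the new rate is exact up to constants on flat networks, and we located the critical step size on every network. The lower bounds concern constant step sizes and horizons beyond about $\kappa\log\kappa$. For networks with strongly localized eigenvectors, we determined $\Err^+$, but the order of $\Err$ remains open.

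\newpage
\begin{center}{\bf\Huge Supplemental Materials}\end{center}

Lemmas~\ref{lem:ker} and~\ref{lem:split} are used for the upper bounds. Lemmas~\ref{lem:easy}--\ref{lem:spiral} construct the hard problems. The proofs of the theorems follow them.

We first record some elementary relations. Every eigenvalue $\lambda\ne1$ satisfies $1/(1-\lambda)\le1+\kappa\le3\kappa$ and $1/(1+3\lambda)\le1+\frac32\kappa\le\frac72\kappa$. Write $\tau(\lambda)$ and $\nu(\lambda)$ for the expressions under the sum and the maximum in \eqref{eq:spec}. Let $\mu(\lambda):=\lambda/(1-\lambda)^{3/2}$ for $\lambda\ge0$ and $\mu(\lambda):=|\lambda|/(1+3\lambda)$ for $\lambda<0$. Then
\begin{equation}\label{eq:elem}
\tau(\lambda)\ge\frac{\lambda^2}{2(1-\lambda)},\quad\nu(\lambda)\ge\frac{\lambda^2}{2(1-\lambda)^2}\quad(\lambda>0);\qquad
\nu(\lambda)\ge\frac{3\lambda^2}{8(1+3\lambda)}\quad(\lambda<0).
\end{equation}
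If $\kappa>\frac12$, it is attained at an eigenvalue $\lambda>\frac13$ or $\lambda<-\frac17$, and there $\tau(\lambda)\ge\kappa/8$. Together these facts give
\begin{equation}\label{eq:rel}
\mu^2\le\kappa^2(\kappa+1)\le3\kappa^3,\qquad\mu^2\le10\kappa\nu,\qquad\nu\lesssim\kappa^2,\qquad\kappa\le\tfrac12+8n\tau .
\end{equation}

Define polynomials in $\lambda$ by $p_0=0$, $p_1=\lambda$ and $p_{t+1}=\lambda(2p_t-p_{t-1})$, and put $k_t:=p_t-p_{t-1}$ for $t\ge1$. Summing \eqref{eq:alg} shows that $Z_t:=\sum_{s\le t}X_s$ obeys $Z_{t+1}=(2Z_t-Z_{t-1}-\gamma G_t)W$. Hence $Z_t=-\gamma\sum_{s<t}G_sp_{t-s}(W)$ and $X_t=-\gamma\sum_{s<t}G_sk_{t-s}(W)$. Since $k_t(1)=1$,
\begin{equation}\label{eq:mean}
\oX_{t+1}=\oX_t-\gamma\oG_t .
\end{equation}

Let $P_t:=p_t(W)Q$ and $K_t:=k_t(W)Q$. Decompose $G_t=A_t+H_t+\Xi_t$, where $A_t$ has columns $\nabla f_i(\oX_t)$, $H_t$ has columns $\nabla f_i(\x_t^{(i)})-\nabla f_i(\oX_t)$, and $\Xi_t$ is the noise. Summation by parts gives
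\begin{equation}\label{eq:rep}
D_t=-\gamma\Big[A_0P_t+\sum_{s<t}\Xi_sK_{t-s}+\sum_{s=1}^{t-1}(A_s-A_{s-1})P_{t-s}+\sum_{s<t}H_sK_{t-s}\Big].
\end{equation}
By Assumption~\ref{ass} and \eqref{eq:mean},
\begin{equation}\label{eq:inputs}
\|A_0Q\|_n\le\zeta_0,\qquad\|A_s-A_{s-1}\|_n\le\gamma L\|\oG_{s-1}\|,\qquad\|H_s\|_n\le Ld_s .
\end{equation}
All iterates have finite second moments, by induction.

\begin{lemma}\label{lem:ker}
Let $\lambda\ne1$ be an eigenvalue of $W$, and let $t_0:=\lceil15\kappa\rceil\le17\kappa$. With sums starting at $t=1$:
\begin{enumerate}
\item[(a)] $\sum_tk_t^2=\tau(\lambda)$ and $\sum_tp_t^2=\nu(\lambda)$.
\item[(b)] $\sum_t\|K_t\|\le4\kappa$ and $\sum_t\|P_t\|\le3\mu$.
\item[(c)] $\sum_{t\le t_0}k_t^2\ge\tau(\lambda)/2$, $\ \sum_{t\le t_0}p_t^2\ge\nu(\lambda)/2$, and $\ \sum_{t\le t_0}|p_t|\ge\mu(\lambda)/4$.
\item[(d)] $|\sum_tk_tz^{-t}|\le\kappa+\frac14$ whenever $|z|=1$.
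\end{enumerate}
\end{lemma}

\begin{proof}
The sequences vanish for $\lambda=0$, so assume $\lambda\ne0$. Let $z_\pm$ be the roots of $z^2-2\lambda z+\lambda$, and let $\omega:=\max|z_\pm|$. Checking two initial values gives
\[
p_t=\lambda\frac{z_+^t-z_-^t}{z_+-z_-},\qquad k_t=\frac{z_+^t+z_-^t}2,\qquad\text{and hence}\quad k_t^2+\frac{1-\lambda}{\lambda}p_t^2=\lambda^t .
\]
If $\lambda>0$, the roots are conjugate, $\omega=\sqrt\lambda$, and $|p_t|\le\omega^{t+1}/\sqrt{1-\lambda}$. If $\lambda<0$, then $0<z_+<-z_-=\omega<1$, so $|p_t|\le|\lambda|\omega^{t-1}$. In this case $(1+z_+)(1+z_-)=1+3\lambda$ gives $1-\omega\ge(1+3\lambda)/2$. In both cases $|k_t|\le\omega^t$ and $\omega\le e^{-1/(7\kappa)}$.

(a) We have $(1-z_+^2)(1-z_-^2)=(1-\lambda)(1+3\lambda)$ and $z_+^2+z_-^2-2\lambda^2=-2\lambda(1-\lambda)$. Summing geometric series,
\[
4\sum_tk_t^2=\frac{-2\lambda}{1+3\lambda}+\frac{2\lambda}{1-\lambda}=4\tau(\lambda).
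\]
The identity above then gives $\sum_tp_t^2=\frac\lambda{1-\lambda}\big(\frac\lambda{1-\lambda}-\tau(\lambda)\big)=\nu(\lambda)$.

(b) For $\lambda>0$, the bounds on $|k_t|$ and $|p_t|$ increase with $\lambda$. At $\lambda_2$, their sums are $(\lambda_2+\sqrt{\lambda_2})/(1-\lambda_2)\le2\kappa+\frac12\le3\kappa$ and at most $2\mu$, respectively.

For $\lambda<0$, the signs of $p_t$ alternate. Thus $|p_{t+1}|=|\lambda|(2|p_t|+|p_{t-1}|)$ and $|k_t|=|p_t|+|p_{t-1}|$, and both increase with $|\lambda|$. Summing the recursion gives $\sum_t|p_t|=\mu(\lambda)\le\mu$ and $\sum_t|k_t|=2\mu(\lambda)\le\kappa$. Adding the contributions of the two signs proves (b).

(c) For $\lambda<0$, the even indices alone give $\tau(\lambda)\ge\omega^4/(8(1-\omega^2))$. With this, \eqref{eq:elem} and the pointwise bounds, we obtain for both signs
\[
\sum_{t>t_0}k_t^2\le8\omega^{2t_0-2}\tau(\lambda),\qquad
\sum_{t>t_0}p_t^2\le6\omega^{2t_0}\nu(\lambda),\qquad
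\sum_{t>t_0}|p_t|\le2\omega^{t_0}\mu(\lambda).
\]
Here $\omega^{t_0}\le e^{-15/7}\le\frac18$ and $\omega^{2t_0-2}\le e^{-26/7}\le\frac1{16}$. It remains to note that $\sum_t|p_t|\ge\mu(\lambda)/2$. For $\lambda<0$ this was shown in (b). For $\lambda>0$ it follows from $\sum_t|p_t|\ge\nu(\lambda)/\max_t|p_t|$.

(d) The series equals $\lambda(z-1)/(z^2-2\lambda z+\lambda)$, which vanishes at $z=1$. Otherwise put $a:=(1-\lambda)/\lambda$ and $s:=|z-1|^2\in(0,4]$. The reciprocal of its squared modulus is
\[
(1+a)s+a^2/s-2a .
\]
For $\lambda>0$, this is at least $2a(\sqrt{1+a}-1)\ge a^2\sqrt\lambda$. The modulus is then at most $\lambda^{3/4}/(1-\lambda)\le\kappa+\frac14$, because $\lambda^{3/4}\le(3\lambda+1)/4$. For $\lambda<0$, the expression decreases in $s$. The modulus is then largest at $z=-1$, where it equals $2|\lambda|/(1+3\lambda)\le\kappa$.
\end{proof}

\begin{lemma}\label{lem:split}
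Let $\eta:=\gamma L\le1/(16\kappa)$ and $\Gamma_m:=\sum_{t<m}\E\|\oG_t\|^2$. Then $Ld_t\le a_t+b_t$, where $a_t,b_t\ge0$, the sequence $a_t$ is deterministic, and for every $m$,
\[
\sum_ta_t\le\alpha:=4\eta\mu\zeta_0,\qquad\sum_ta_t^2\le2\eta^2\nu\zeta_0^2,\qquad
B_m:=\sum_{t<m}\E b_t^2\le4\eta^2\tau\sigma^2m+\frac{\eta\Gamma_m}{32}.
\]
\end{lemma}

\begin{proof}
Define recursively
\begin{align*}
a_t&:=\eta\|A_0P_t\|_n+\eta\sum_{s<t}\|K_{t-s}\|a_s,\\
b_t&:=\eta\Big\|\sum_{s<t}\Xi_sK_{t-s}\Big\|_n+\eta^2\sum_{s=1}^{t-1}\|P_{t-s}\|\,\|\oG_{s-1}\|+\eta\sum_{s<t}\|K_{t-s}\|b_s .
\end{align*}
By \eqref{eq:rep}, \eqref{eq:inputs} and induction, $Ld_t\le a_t+b_t$.

Since $\eta\sum_t\|K_t\|\le\frac14$, Young's convolution inequality lets us absorb the last term of each recursion at the cost of a factor $\frac43$. This holds in $\ell_1$ and in $\ell_2$ on any initial time interval. By Lemma~\ref{lem:ker}, $\sum_t\|A_0P_t\|_n\le3\mu\zeta_0$. Expanding in an eigenbasis, $\sum_t\|A_0P_t\|_n^2\le\nu\zeta_0^2$. This proves the claims on $a_t$.

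Distinct columns of the matrices $\Xi_s$ are uncorrelated, so
\[
\E\Big\|\sum_{s<t}\Xi_sK_{t-s}\Big\|_n^2\le\frac{\sigma^2}n\sum_j\|K_j\|_F^2=\tau\sigma^2 .
\]
Therefore $\sqrt{B_m}\le\frac43\big(\eta\sigma\sqrt{\tau m}+3\eta^2\mu\sqrt{\Gamma_m}\big)$, and $B_m\le4\eta^2\tau\sigma^2m+32\eta^4\mu^2\Gamma_m$. Finally, $32\eta^3\mu^2\le96(\eta\kappa)^3\le\frac1{32}$ by \eqref{eq:rel}.
\end{proof}

In the next two lemmas $N=1$. ``Gaussian noise'' means that $\nabla F_i=\nabla f_i+\xi$ with $\xi\sim\mathcal N(0,\sigma^2)$. Otherwise the gradients are exact. The terms of a lower bound may come from different problems, since their maximum is at least their average.

\begin{lemma}\label{lem:easy}
For every $W$ in Assumption~\ref{ass} and every $\gamma>0$:
\begin{enumerate}
\item[(a)] $\Err(\gamma,T)\ge\frac14\min\{L\Delta,\Delta/(\gamma T)\}$. If $\gamma L\ge2$, then $\Err(\gamma,T)\ge2L\Delta$.
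\item[(b)] If $1/T\le\theta\le\min\{\gamma L,\frac18\}$, then $\Err(\gamma,T)\ge c\theta\sigma^2/n$.
\item[(c)] If $T\ge40\kappa$, then $\Err^+(\gamma,T)\ge c\gamma^2L^2(\tau\sigma^2+\nu\zeta_0^2/T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $f_i(x)=\frac\ell2(x-\sqrt{2\Delta/\ell})^2$. By \eqref{eq:mean}, $|f'(\oX_t)|^2=2\ell\Delta(1-\gamma\ell)^{2t}$. Take $\ell=\min\{L,1/(2\gamma T)\}$ for the first claim and $\ell=L$ for the second.

(b) Let $f_i(x)=\theta x^2/(2\gamma)$, with Gaussian noise. For $t\ge T/2$,
\[
\E|f'(\oX_t)|^2=\frac{\theta\sigma^2}{n}\cdot\frac{1-(1-\theta)^{2t}}{2-\theta}\ge\frac{\theta\sigma^2}{4n}.
\]

(c) Note that $t_0\le T/2$, and use Lemma~\ref{lem:ker}(c). For $f_i=0$ with Gaussian noise, $\E d_t^2\ge\gamma^2\tau\sigma^2/2$ for $t\ge t_0$. Next, let $v$ be an eigenvector with $\|v\|^2=n$ whose eigenvalue attains $\nu$. For $f_i(x)=\zeta_0v_ix$ we have $f=0$ and $d_t=\gamma\zeta_0|p_t|$, so $\sum_{t<T}d_t^2\ge\gamma^2\nu\zeta_0^2/2$.
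\end{proof}

\begin{lemma}\label{lem:kink}
Let $W$ be $\beta$-flat and $1/T\le\theta\le\min\{\gamma L,1/(400\sqrt\beta\kappa)\}$. Then
\[
\Err(\gamma,T)\ge\frac c\beta\Big(\theta^2\tau\sigma^2+\frac{\theta^3\mu^2\zeta_0^2}T\Big).
\]
\end{lemma}

\begin{proof}
The hypotheses give $\theta\le\frac1{200}$ and $t_0\le1/(20\theta)$. Put $\ell:=\theta/\gamma\le L$ and
\[
f_i(x)=\frac\ell6(2x^2+x|x|)+g_ix,\qquad\sum_ig_i=0 .
\]
Each $f_i$ is $\ell$-smooth, $f$ is minimized at $0$, and $|f'(x)|\ge\ell|x|/3$.

\emph{Disagreement moves the average.} By \eqref{eq:mean},
\[
\E\oX_{t+1}=\Big(1-\frac{2\theta}3\Big)\E\oX_t-\frac\theta{3n}\sum_i\E|x_t^{(i)}| .
\]
Let $\delta_t:=\frac1n\sum_i|x_t^{(i)}-\oX_t|$, so that $\delta_t\le\frac2n\sum_i|x_t^{(i)}|$. Since $(1-2\theta/3)^j\ge\frac13$ for $j\le1/\theta$, unrolling gives
\begin{equation}\label{eq:bias}
\big(\E|f'(\oX_t)|^2\big)^{1/2}\ge\frac\ell3|\E\oX_t|\ge\frac{\ell\theta}{54}\sum_{\max\{0,\,t-1/\theta\}\le s<t}\E\delta_s .
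\end{equation}

\emph{The disagreement is almost linear.} The columns of $A_s-A_{s-1}$ are equal, so the third term of \eqref{eq:rep} vanishes. Let $D^0_t:=-\gamma[A_0P_t+\sum_{s<t}\Xi_sK_{t-s}]$. Let $\mathsf N(D)$ denote either $\max_{t<T}(\E\|D_t\|_n^2)^{1/2}$ or $\sum_{t<T}\|D_t\|_n$. Lemma~\ref{lem:ker}(b) gives $\mathsf N(D-D^0)\le4\theta\kappa\,\mathsf N(D)$. Hence
\begin{equation}\label{eq:pert}
\mathsf N(D-D^0)\le8\theta\kappa\,\mathsf N(D^0)\le\frac{\mathsf N(D^0)}{50\sqrt\beta}.
\end{equation}

\emph{The noise term.} Take $g=0$ and Gaussian noise. The $i$th entry of $D_s^0$ is a centered Gaussian with variance $\gamma^2\sigma^2w_i$, where $w_i=(\sum_{j\le s}K_j^2)_{ii}$. The mean $\bar w$ of the $w_i$ is at most $\tau$, and it is at least $\tau/2$ for $s\ge t_0$. Flatness gives $w_i\le\beta\bar w$, so $\frac1n\sum_i\sqrt{w_i}\ge\sqrt{\bar w/\beta}$. By \eqref{eq:pert}, for $t_0\le s<T$,
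\[
\E\delta_s\ge\gamma\sigma\sqrt{\tau/\beta}\,\Big(\frac1{\sqrt\pi}-\frac1{50}\Big)\ge\frac{\gamma\sigma}2\sqrt{\tau/\beta}.
\]
For $T/2\le t<T$, the sum in \eqref{eq:bias} contains at least $1/(3\theta)$ such indices $s$. Since $\ell\gamma=\theta$, we obtain $\Err\ge c\theta^2\tau\sigma^2/\beta$.

\emph{The variation term.} Let $\Pi$ be the projector for an eigenvalue $\lambda$ with $\mu(\lambda)=\mu$. For a standard Gaussian vector $\xi$, flatness gives
\[
\E\|\Pi\xi\|_1=\sqrt{\frac2\pi}\sum_i\sqrt{\Pi_{ii}}\ge\sqrt{\frac{2n\operatorname{tr}\Pi}{\pi\beta}}\ge\sqrt{\frac{2n}{\pi\beta}}\;\E\|\Pi\xi\| .
\]
So this eigenspace contains a vector $v$ with $\|v\|^2=n$ and $\|v\|_1\ge n/(2\sqrt\beta)$. Take $g=\zeta_0v$ and exact gradients. Then $D_s^0=-\gamma\zeta_0p_s(\lambda)v^\top$. Lemma~\ref{lem:ker}(b,c) and \eqref{eq:pert} give
\[
\sum_{s\le t_0}\delta_s\ge\frac{\gamma\mu\zeta_0}{\sqrt\beta}\Big(\frac18-\frac3{50}\Big)\ge\frac{\gamma\mu\zeta_0}{16\sqrt\beta}.
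\]
The interval $[1/(2\theta),1/\theta)$ contains at least $1/(3\theta)$ integers $t$, all below $T$. For each of them, \eqref{eq:bias} gives $|f'(\oX_t)|^2\ge c\theta^4\mu^2\zeta_0^2/\beta$. Summing over these $t$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:spiral}
There is a universal constant $C_0$ with the following property. Let $W$ be $\beta$-flat, $\varepsilon\in(0,1]$, and $\gamma L\kappa\ge1+\varepsilon$. Put $\Lambda:=C_0\log(4\beta\kappa/\varepsilon)$. If $T\ge18\kappa\Lambda/\varepsilon$, then, even for $\sigma=\zeta_0=0$,
\[
\Err(\gamma,T)\ge\frac{c\varepsilon^2L\Delta}{\beta^2\Lambda},\qquad\Err^+(\gamma,T)\ge\frac{cL\Delta}\Lambda .
\]
\end{lemma}

\begin{proof}
Take $C_0$ large enough that $\Lambda\ge1$. By Lemma~\ref{lem:easy}(a), we may assume $\gamma L<2$. Then $\kappa>\frac12$, so $\kappa$ is attained at an eigenvalue $\lambda>\frac13$ or $\lambda<-\frac17$. Set
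\[
M:=T/\Lambda\ge18\kappa/\varepsilon\ge9,\qquad\rho:=1+1/M,\qquad t_*:=T-1,\qquad r:=\sqrt{\Delta/(36L)} .
\]

\emph{Step 1: an unstable mode.} We find $h>0$ such that $\chi(x):=x^2-\lambda(2+h)x+\lambda(1+h)$ has roots $z,z'$ with
\begin{equation}\label{eq:roots}
|z|=\rho,\qquad|z'|\le2,\qquad|z-1|\ge(3\kappa)^{-1/2},\qquad h\le\frac1\kappa+\frac9M\le\Big(1-\frac\varepsilon4\Big)\gamma L .
\end{equation}
The last inequality holds because $(1+\varepsilon/2)/(1+\varepsilon)\le1-\varepsilon/4$.

If $\lambda>\frac13$, take $h=\rho^2/\lambda-1=1/\kappa+(\rho^2-1)/\lambda$. Then $\chi(x)=x^2-(\lambda+\rho^2)x+\rho^2$. Its roots are not real, since $(\rho-1)^2<1-\lambda$. Both therefore have modulus $\rho$, and $|z-1|^2=\chi(1)=1-\lambda$.

If $\lambda<-\frac17$, take
\[
h=\frac{1+3\lambda+(\rho-1)(\rho+1+2\lambda)}{|\lambda|(\rho+1)}\le\frac1\kappa+\frac7M .
\]
Then $z=-\rho$ is a root, and $|z'|=|\lambda|(1+h)/\rho\le1$.

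\emph{Step 2: the intended trajectory.} Let $\Pi$ be the projector for $\lambda$, and let $V_i$ be the columns of $V:=\sqrt{n/\operatorname{tr}\Pi}\;\Pi$. Then
\[
VW=\lambda V,\qquad\sum_iV_i=0,\qquad\frac1n\sum_i\|V_i\|^2=1,\qquad\|V_i\|^2\le\beta .
\]
It follows that $J:=\{i:\|V_i\|\ge\frac12\}$ has at least $3n/(4\beta)$ elements.

We work with points $(u,s,w,y)\in\R^3\times\mathbb C^n$, viewed as a real Euclidean space. Put $\delta:=4r\rho^{3-t_*}/|z-1|$. Since $t_*-3\ge T/2$ and $\rho^M\ge2$, we have $\rho^{3-t_*}\le2^{-\Lambda/2}\le\frac34$. For $C_0$ large enough, \eqref{eq:roots} then gives
\begin{equation}\label{eq:seed}
\delta\le10^{-6}\,\varepsilon r/(\sqrt\beta\,\kappa^2).
\end{equation}
Let $Y_t:=0$ for $t\le1$ and $Y_t:=\delta z^{t-2}$ for $t\ge2$. Put $y_t:=Y_t-Y_{t-1}$. Thus $y_0=y_1=0$, $y_2=\delta$, and $|y_t|=4r\rho^{t-t_*}$ for $t\ge3$. Direct substitution shows that, for all $t\ge0$,
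\begin{equation}\label{eq:Y}
Y_{t+1}=\lambda\big(2Y_t-Y_{t-1}+hy_t-\gamma e_t\big),
\end{equation}
where $e_1:=-\delta/(\lambda\gamma)$, $e_2:=z'\delta/(\lambda\gamma)$, and all other $e_t$ are zero. Note that $|e_t|\le14\kappa L\delta$. With $s_\circ:=4r\rho^{-t_*}$, define for $0\le t\le t_*$
\[
\x_t^{(i)}:=(u_t,s_t,0,y_tV_i),\qquad u_t:=\frac r4\Big(1-\Big(1-\frac{\gamma L}4\Big)^t\Big),\qquad s_t:=s_\circ(\rho^t-1).
\]
The average of these points is $\oX_t=(u_t,s_t,0,0)$.

\emph{Step 3: the functions.} Let $q_R(x):=-\|x\|^2/2$ for $\|x\|\le R$, and $q_R(x):=\frac12(2R-\|x\|)_+^2-R^2$ otherwise. This function is $1$-smooth and takes values in $[-R^2,0]$. Define also the bump
\[
\psi[p,g,R](x):=\langle g,x-p\rangle\big(1-\|x-p\|^2/R^2\big)_+^2 .
\]
Its gradient is continuous, equals $g$ at $p$, and vanishes for $\|x-p\|\ge R$. Inside the ball, differentiating twice bounds its Hessian by $(8+4+8)\|g\|/R$. So the bump is $20\|g\|/R$-smooth, and it is bounded by $\|g\|R$. With $r_0:=r/(64\kappa)$, set
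\begin{align*}
f_i:={}&\frac L8\Big(u-\frac r4\Big)^2+\frac{q_{4r}(s+s_\circ)}{\gamma M}+\frac h\gamma\,q_{4r\|V_i\|}(y)\\
&+\sum_{t=1}^2\psi\big[\x_t^{(i)},(0,0,0,e_tV_i),r_0\big]+\bm1_{\{i\in J\}}\,\psi\Big[\oX_{t_*},\Big(0,0,\frac{\varepsilon Lr}{240},0\Big),r\Big].
\end{align*}
The first line is separable. By \eqref{eq:roots} and $1/(\gamma M)\le L/18$, it is $(1-\varepsilon/4)L$-smooth. Each of the three bumps is $\varepsilon L/12$-smooth; for the first two this follows from \eqref{eq:seed}. Thus $f_i$ is $L$-smooth.

Each bump is bounded by $Lr^2/240$. The average over $i$ of the first line is at least $-32Lr^2$ everywhere, and at most $Lr^2/128$ at the origin. Hence $f(0)-\inf f\le36Lr^2=\Delta$.

\emph{Step 4: D$^2$ follows the trajectory.} The sequence $u_t$ increases, and $u_{t+1}-u_t\ge r\gamma L/64\ge r_0$ for $t\le2$. So along the trajectory of worker $i$, each of the first two bumps contributes only at its own center.

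The third bump contributes nowhere along that trajectory. Indeed, if $\rho^{t-t_*}\le\frac34$, then $|s_t-s_{t_*}|\ge r$. Otherwise $t\ge3$, and $\|y_tV_i\|\ge3r/2$ for $i\in J$.

For $t\le t_*$, both functions $q$ are evaluated in their quadratic regions. Therefore
\[
\nabla f_i(\x_t^{(i)})=\Big(\frac L4\Big(u_t-\frac r4\Big),\ -\frac{s_t+s_\circ}{\gamma M},\ 0,\ \Big(e_t-\frac h\gamma y_t\Big)V_i\Big).
\]
At $t=0$ this does not depend on $i$, so the initial variation is zero. In the first three coordinates all workers agree, and \eqref{eq:alg} reduces to gradient descent, which produces $(u_t,s_t,0)$. In the last block, \eqref{eq:alg} is the first difference of \eqref{eq:Y}, because $VW=\lambda V$. By induction, the points $\x_t^{(i)}$ are the iterates of D$^2$ up to time $t_*$.

\emph{Step 5: the error.} Consider the integers $t\in[t_*-M/16,\,t_*]$. There are at least $M/16=T/(16\Lambda)$ of them. For each, $\rho^{t-t_*}\ge\frac{15}{16}$, so $\|\oX_t-\oX_{t_*}\|\le r/4+r/4$. At points with $w=0$, only the third bump has a nonzero $w$-derivative. Hence
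\[
\partial_wf(\oX_t)\ge\frac3{4\beta}\cdot\frac9{16}\cdot\frac{\varepsilon Lr}{240},\qquad d_t=|y_t|\ge3r .
\]
Since $L^2r^2=L\Delta/36$, both claims follow.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:up}}
\begin{proof}
Use the notation of Lemma~\ref{lem:split}, and note that $\eta\le\frac18$. Put
\[
S_m:=\sum_{t<m}\E\|\nabla f(\oX_t)\|^2,\qquad\Delta_m:=\E f(\oX_m)-\inf f,\qquad\Delta_*:=\max_{m\le T}\Delta_m .
\]
Given the past, $\oG_t$ has variance at most $\sigma^2/n$, and its mean is within $Ld_t\le a_t+b_t$ of $\nabla f(\oX_t)$. Smoothness and \eqref{eq:mean} therefore give
\[
\Delta_{t+1}\le\Delta_t-\frac{3\gamma}4\E\|\nabla f(\oX_t)\|^2+\gamma a_t\,\E\|\nabla f(\oX_t)\|+\gamma\,\E b_t^2+\frac{\gamma\eta}2\E\|\oG_t\|^2 .
\]
Here we used that $a_t$ is deterministic. Since $\|\nabla f\|^2\le2L(f-\inf f)$, we have $\E\|\nabla f(\oX_t)\|\le\sqrt{2L\Delta_*}$. The terms in $a_t$ thus sum to at most $\gamma\alpha\sqrt{2L\Delta_*}\le\Delta_*/2+\gamma\eta\alpha^2$. For $m\le T$ we obtain
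\begin{equation}\label{eq:desc}
\Delta_m+\frac{3\gamma}4S_m\le\Delta+\frac{\Delta_*}2+\gamma\eta\alpha^2+\gamma\Big(B_m+\frac\eta2\Gamma_m\Big).
\end{equation}

Next, $\Gamma_m\le3S_m+3\alpha^2+3B_m+m\sigma^2/n$. Inserting the bound on $B_m$ gives
\[
\tfrac{253}{256}\,\Gamma_m\le3S_m+3\alpha^2+12\eta^2\tau\sigma^2m+m\sigma^2/n .
\]
Since $\frac{17}{32}\cdot\frac{256}{253}\le\frac23$, it follows that
\begin{equation}\label{eq:B}
B_m+\frac\eta2\Gamma_m\le4\eta^2\tau\sigma^2m+\frac{17\eta}{32}\Gamma_m\le\frac{S_m}4+2\eta\alpha^2+5\eta^2\tau\sigma^2m+\frac{2\eta\sigma^2m}{3n}.
\end{equation}
Combining \eqref{eq:desc} and \eqref{eq:B}, for all $m\le T$,
\[
\Delta_m+\frac\gamma2S_m\le\frac{\Delta_*}2+U,\qquad U:=\Delta+\gamma\Big(3\eta\alpha^2+5\eta^2\tau\sigma^2T+\frac{2\eta\sigma^2T}{3n}\Big).
\]
Maximizing over $m$ gives $\Delta_*\le2U$. Taking $m=T$ then gives $S_T\le4U/\gamma$. Substitute $\alpha=4\eta\mu\zeta_0$ and divide by $T$.
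\end{proof}

\noindent{\bf Proof of Corollary~\ref{cor:up}}
\begin{proof}
For this step size, $\Delta/(\gamma T)\le16\Rate(T)$. The last three summands of $1/(\gamma L)$ ensure, respectively, that each of the last three terms of $\Phi(\gamma)$ is at most $\Delta/(\gamma T)$. Apply Theorem~\ref{thm:up}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:low}}
\begin{proof}
For $C$ large enough, $T\ge400\sqrt\beta\kappa$ and $T\ge18\kappa\Lambda$, where $\Lambda$ is as in Lemma~\ref{lem:spiral} with $\varepsilon=1$. If $\gamma LT<1$, Lemma~\ref{lem:easy}(a) gives $\Err\ge L\Delta/4$. So assume $\gamma LT\ge1$.

If $\gamma L\kappa<2$, then $\gamma\le32\hat\gamma$, and Lemma~\ref{lem:easy}(a) gives $\Err\ge c\Delta/(\hat\gamma T)$. If $\gamma L\kappa\ge2$, Lemma~\ref{lem:spiral} gives $\Err\ge c\beta^{-2}\kappa L\Delta/T\ge c\beta^{-2}\Delta/(\hat\gamma T)$.

Now put $\theta:=\min\{\gamma L,1/(400\sqrt\beta\kappa)\}$. Then $\theta\ge1/T$ and $\theta\ge\hat\gamma L/(25\sqrt\beta)$. Lemmas~\ref{lem:easy}(b) and~\ref{lem:kink} give the other three terms of $\Phi(\hat\gamma)$, each with a factor of at least $c\beta^{-5/2}$. This proves the first claim.

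The first term of $\Phi(\hat\gamma)$ is at least $16\kappa L\Delta/T$. Pairing it with each other term in the weighted AM--GM inequality gives $\Phi(\hat\gamma)\ge c\Rate(T)$. The lower bound on the infimum follows.

The upper bound by $C\Rate(T)$ is Corollary~\ref{cor:up}. For the bound by $CL\Delta$, fix $T$ and let $\gamma\to0$. Since $\|A_0\|_n^2\le2L\Delta+\zeta_0^2$, induction in \eqref{eq:alg} gives $\E\|X_t\|_n^2=O(\gamma^2)$ for $t<T$, uniformly over the problem class. Hence $\limsup_{\gamma\to0}\Err^+(\gamma,T)\le2L\Delta$, and the same holds for $\Err$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:all}}
\begin{proof}
Let $\Phi^+(\gamma)$ be $\Phi(\gamma)$ with its last term replaced by $\gamma^2L^2\nu\zeta_0^2/T$. For $\gamma\le1/(16\kappa L)$, \eqref{eq:rel} gives $\Phi\le\Phi^+$. Lemma~\ref{lem:split}, \eqref{eq:B} and Theorem~\ref{thm:up} give
\[
\sum_{t<T}L^2\,\E d_t^2\le4\eta^2\nu\zeta_0^2+2B_T\lesssim T\,\Phi^+(\gamma).
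\]
Thus $\Err^+\lesssim\Phi^+$. Choose $\gamma$ as in Corollary~\ref{cor:up}, with the last summand replaced by $(\nu\zeta_0^2/(L\Delta))^{1/3}$. This gives $\Err^+\lesssim\Rate^+(T)$. The bound by $CL\Delta$ was shown in the previous proof.

For the lower bound, we may again assume $\gamma LT\ge1$. If $\gamma L\kappa<2$, Lemma~\ref{lem:easy}(a) gives $\Err^+\ge c\Delta/(\hat\gamma T)$. Otherwise the same bound follows from the second claim of Lemma~\ref{lem:spiral}, with $\beta=n$ and $\varepsilon=1$. Lemma~\ref{lem:easy}(b) with $\theta=\hat\gamma L$, together with Lemma~\ref{lem:easy}(c), gives the remaining terms of $\Phi^+(\hat\gamma)$. Finally, $\Phi^+(\hat\gamma)\ge c\Rate^+(T)$ by AM--GM.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:crit}}
\begin{proof}
Part 2 is Lemma~\ref{lem:spiral} with $\beta=n$ and $\varepsilon=\min\{1,\gamma L\kappa-1\}$, since $\Lambda$ does not depend on $T$.

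For part 1, put $\eta:=\gamma L$. Theorem~\ref{thm:up} covers $\eta\kappa\le\frac1{16}$. So assume $\eta\kappa\le1-6/\sqrt\kappa$, which forces $\kappa>36$. Let $\mathsf d^2:=\sum_{t<T}L^2d_t^2$ and $\mathsf g^2:=\sum_{t<T}\|\oG_t\|^2$.

Bound the last term of \eqref{eq:rep} by Parseval's identity and Lemma~\ref{lem:ker}(d), in each eigendirection. Bound the other terms by Lemma~\ref{lem:ker}(b). This gives
\[
\mathsf d\le\eta(\kappa+\tfrac14)\,\mathsf d+3\eta\mu\zeta_0+3\eta^2\mu\,\mathsf g .
\]
We have $1-\eta(\kappa+\frac14)\ge5/\sqrt\kappa$, and $\kappa\eta^4\mu^2\le(\kappa+1)/\kappa\le\frac{37}{36}$ by \eqref{eq:rel}. Hence
\[
\mathsf d^2\le\frac{18\kappa}{25}\big(\eta^2\mu^2\zeta_0^2+\eta^4\mu^2\mathsf g^2\big)\le\kappa\eta^2\mu^2\zeta_0^2+\frac34\,\mathsf g^2 .
\]
Smoothness and $\|\oG_t-\nabla f(\oX_t)\|\le Ld_t$ give
\[
f(\oX_{t+1})\le f(\oX_t)-\frac\gamma2\|\nabla f(\oX_t)\|^2-\frac\gamma2(1-\eta)\|\oG_t\|^2+\frac\gamma2L^2d_t^2 .
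\]
Summing and using $1-\eta\ge\frac34$, we conclude that $\sum_{t<T}\|\nabla f(\oX_t)\|^2\le2\Delta/\gamma+\kappa\eta^2\mu^2\zeta_0^2$ for every $T$.
\end{proof}

\end{document}
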